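# The Sample Cost of Tolerating Policy Incompleteness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reinforcement learning with a policy class $\Pi$ that is exploratory, with distribution mismatch coefficient $C_\infty$, and complete up to an error $\epsilon_\Pi$. Agarwal, Bullins and Singh state that variance-reduced Conservative Policy Iteration reaches suboptimality $\varepsilon+C_\infty H\epsilon_\Pi$, where $H$ is the effective horizon, from $\tilde O(C_\infty^2\log|\Pi|/\varepsilon^2)$ samples. We show that no algorithm does. The optimal sample complexity is $\tilde\Theta(C_\infty^3\log|\Pi|/\varepsilon^2)$, and it remains so when the residual is relaxed to $C_\infty H^2\epsilon_\Pi/\mathrm{polylog}$. Once the residual may exceed $C_\infty H^2\epsilon_\Pi$ by a logarithmic factor, the optimal sample complexity drops to $\tilde\Theta(C_\infty^2\log|\Pi|/\varepsilon^2)$.

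## 1 Introduction

In large Markov Decision Processes (MDPs), a learner usually searches a restricted policy class. Methods such as Conservative Policy Iteration (CPI) (Kakade and Langford, 2002) turn local improvement into global optimality under two conditions. The learner must visit the states of an optimal policy, and the class must nearly contain the greedy improvement of each of its mixtures. The second condition rarely holds exactly, so a guarantee has two costs: the number of samples, and the factor multiplying the completeness error.

Agarwal, Bullins and Singh (2022), henceforth ABS, introduced a variance-reduced form of CPI (VR-CPI). For an exploratory class, their Theorem 2 asserts that $\tilde O(C_\infty^2\log|\Pi|/\varepsilon^2)$ episodes give
$$V^*-V^{\bar\pi}\le \varepsilon+K\cdot C_\infty H\epsilon_\Pi \tag{1.1}$$
with $K=1$. We ask how many samples (1.1) requires for a given amplification factor $K$.

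Our main result (Theorem 1) is that every algorithm needs $\tilde\Omega(C_\infty^3\log|\Pi|/\varepsilon^2)$ samples as long as $K\le H/\mathrm{polylog}$. This holds with four actions, unlimited computation and arbitrary output policies. Matching upper bounds (Theorem 2) show that $K\approx H$ is a threshold.

| Amplification | Upper bound | Lower bound | Remarks |
|---|---|---|---|
| $1\le K\le H/\mathrm{polylog}$ | $C_\infty^3/\varepsilon^2$ (Theorem 2a) | $C_\infty^3/\varepsilon^2$ (Theorem 1a) | ABS state $C_\infty^2/\varepsilon^2$ for $K=1$. |
| $H\cdot\log\le K\le C_\infty^2$ | $C_\infty^2/\varepsilon^2$ (Theorem 2b) | $C_\infty^2/\varepsilon^2$ (Theorem 1b) | The upper bound also covers $\epsilon_\Pi=0$. |

*Table 1: Sample complexity of (1.1) divided by $\log|\Pi|$, suppressing logarithms and $\mathrm{poly}(A,H)$.*

**Consequence for VR-CPI.** Theorem 2 of ABS cannot hold as stated. Its proof ends with an error proportional to $C_\infty\sqrt\eta$, where $\eta$ is the step size, and needs about $C_\infty/\eta$ iterations. Making that error at most $\varepsilon$ costs $C_\infty^3/\varepsilon^2$ iterations. Our lower bound shows that, with this correction, their algorithm is optimal jointly in $C_\infty$, $\varepsilon$ and $\log|\Pi|$.

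**Completeness versus gradient domination.** ABS use coverage and completeness only through a gradient domination inequality. A hard gradient-dominated objective would not prove our result, because completeness carries additional structure. It makes CPI behave like policy iteration, which is the source of the quadratic bound in the second row. A hard instance must defeat this effect while keeping a nearly greedy policy in the class for every mixture.

## 2 Related work

The completeness error is due to Scherrer and Geist (2014), and Brukhim et al. (2022) analyze exploratory classes. Sherman et al. (2025) give upper bounds under the weaker condition of gradient domination. Scherrer (2014) shows that CPI needs fewer iterations if one accepts an extra horizon factor and a larger concentrability coefficient. Theorem 2b uses error propagation in the same spirit, and Theorem 1 shows that such a trade-off is unavoidable in our setting.

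Krishnamurthy et al. (2025) and Li (2026) prove lower bounds exponential in a power of the horizon when completeness, or access to a covering distribution, is removed. Our instances keep both. Paczolay et al. (2026) prove lower bounds for policy-gradient stationarity in a black-box feedback model, whereas our learner sees whole trajectories.

The construction borrows four ideas:

- Secrets that must be learned in sequence are standard in non-convex lower bounds (Carmon et al., 2020; Arjevani et al., 2023).
- Embedding a long path without creating spurious solutions goes back to Hirsch et al. (1989). Babichenko and Rubinstein (2020) do so for potentials.
- We hide latent states behind a large random decoder, as do Sekhari et al. (2021).
- Our ring is a cyclic relative of the example of Bertsekas and Tsitsiklis (1996) in which approximate policy iteration amplifies errors by $H^2$.

## 3 Problem setting

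### 3.1 Basic definitions

An MDP has finitely many states, $A$ actions, rewards in $[0,1]$, a start distribution $\rho$ and a discount $\gamma\in[1/2,1)$. Put $H=1/(1-\gamma)$. A policy $\pi$ has transition matrix $P_\pi$, values $V^\pi$ and $Q^\pi$, and state occupancy $m^\pi=\rho(I-\gamma P_\pi)^{-1}=Hd^\pi$. Values without an argument are taken at $\rho$.

Let $\Pi$ be a finite class, $\mathrm{CH}(\Pi)$ its convex hull, and $\pi^*$ an optimal policy. Following ABS, define
$$C_\infty=\max_{\pi\in\mathrm{CH}(\Pi)}\max_s\frac{d^{\pi^*}(s)}{d^\pi(s)},\qquad \epsilon_\Pi=\max_{\pi\in \mathrm{CH}(\Pi)}\min_{\pi'\in\Pi}\mathbb E_{s\sim d^\pi}\big[e^{\pi,\pi'}(s)\big],$$
where $e^{\pi,\pi'}(s)=\max_aQ^\pi(s,a)-Q^\pi(s,\cdot)^\top\pi'(s)$ and $0/0=0$. We abbreviate $C=C_\infty$.

**Definition 1.** A policy is *$(\varepsilon,K)$-optimal* if it satisfies (1.1).

### 3.2 Interaction model

The learner draws episodes from $\rho$, acts adaptively, and may restart at any time. Each transition or restart counts as one sample. The learner knows $\Pi$, $C$, $\gamma$, $\rho$ and the rewards.

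### 3.3 Computational model

The lower bounds allow unlimited computation and randomized, history-dependent outputs. The upper bounds use an exact empirical risk minimization (ERM) oracle over $\Pi$. As in ABS, tildes hide logarithms and polynomial factors in $A$ and $H$.

## 4 Main results

**Theorem 1 (Lower bounds).** *Let $\varepsilon\le1$. Suppose $H$ exceeds a fixed power of $\log(C\log|\Pi|/\varepsilon)$ and $C$ exceeds a fixed multiple of $H$. In the worst case over classes and MDPs with four actions, finding an $(\varepsilon,K)$-optimal policy with probability above $9/10$ requires*

*(a) $\tilde\Omega(C^3\log|\Pi|/\varepsilon^2)$ samples if $K\le H/\mathrm{polylog}(C\log|\Pi|/\varepsilon)$;*

*(b) $\Omega(C^2\log|\Pi|/\varepsilon^2)$ samples if $K\le C^2$.*

Appendix A gives the explicit statement. In particular, $\varepsilon$ may be constant while $H$ and $\log|\Pi|$ are polylogarithmic in $C$. No polynomial in $A$ and $H$ can then absorb the third power of $C$. By Markov's inequality, this also rules out a quadratic bound on the expected number of samples at confidence $0.99$.

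**Theorem 2 (Upper bounds).** *With suitable parameters and probability $1-\delta$, VR-CPI yields*

*(a) an $(\varepsilon,1)$-optimal policy from $\tilde O(C^3\log|\Pi|/\varepsilon^2)$ episodes;*

*(b) an $(\varepsilon,O(H\log(CH/\varepsilon)))$-optimal policy from $\tilde O(C^2\log|\Pi|/\varepsilon^2)$ episodes.*

*The episodes have expected length $O(H)$.*

Part (a) is the argument of ABS with the step size corrected.

## 5 Construction

### 5.1 A counter

Take a complete binary tree with $T=2^k-1$ nodes, numbered from left to right (in-order). Node $v$ has height $h(v)\in[k]$, and leaves have height 1. Let $S(v)$ consist of the left child of $v$ and that child's successive right descendants. It contains one node of each smaller height.

Each node has a *level* $\lambda_v\in\{0,\dots,5\}$. Put $\underline\lambda_v=\min_{w\in S(v)}\lambda_w$, with value 5 at leaves. A *command* is $v{\uparrow}$ or $v{\downarrow}$, and $S(v){\uparrow}$ means $\{w{\uparrow}:w\in S(v)\}$.

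A *verdict* is either END or a tuple consisting of an altitude $E$, an index $\kappa$, a lag $z$, and a set of commands called its target. The verdict of $\lambda$ is Read(root), defined as follows.

> **Procedure Read$(v)$.** Apply the first rule that fits.
>
> 1. If $\lambda_v\ge4$, let $\psi$ be Read(right child), or END if $v$ is a leaf. If $\lambda_v=4$ and $\psi\ne\mathrm{END}$, overwrite its lag by $h(v)$ and its target by $v{\uparrow}$. Return $\psi$.
> 2. (*Gate.*) If $\underline\lambda_v=4$, return $(0,2v-1,0,S(v){\uparrow})$. If $\underline\lambda_v=5$, return $(0,2v,0,v{\uparrow})$.
> 3. If $\lambda_v=0$, return Read(left child).
> 4. (*Wall.*) Return index $2v$ and lag 0. For $\lambda_v=1,2,3$ respectively, the altitude is $2h(v)-1,\ 2h(v),\ 2h(v)-1$ and the target is $v{\downarrow},\ S(v){\uparrow},\ v{\uparrow}$.

The *phase* of a verdict is $t=(k+1)\kappa-z\in[1,t_{\max}]$, where $t_{\max}=2(k+1)T$. END has phase 0 and an empty target.

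A verdict $\psi'$ *advances* $\psi\ne\mathrm{END}$ if one of the following holds:

- $\psi'=\mathrm{END}$ or $E'<E$;
- $E'=E$ and $\kappa<\kappa'\le\kappa+3$;
- $E'=E$, $\kappa'=\kappa$ and $z'<z$.

In the last two cases $1\le t'-t\le7k$. Thus an advance either lowers the altitude or moves the phase only slightly.

A *box* is a product $\Lambda=\prod_v\Lambda_v$ in which each $\Lambda_v$ is one level or two consecutive levels, and at most one node of each height has $\Lambda_v\ne\{0\}$.

**Lemma 1.** *For every box there is a set $G$ of commands, at most one per height, with the following properties.*

*(a) $G$ contains the target of every verdict attained on the box.*

*(b) If two vectors in the box differ only at $w$ and have different verdicts, then $G$ has a command for $w$, and moving $\lambda_w$ in the commanded direction advances the verdict.*

**Lemma 2.** *(a) Unless the verdict is END, its target contains some $w{\uparrow}$ with $\lambda_w\le4$ or some $w{\downarrow}$ with $\lambda_w\ge1$.*

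*(b) If $s<T$ and $\lambda_w=0$ for all $w>s$, then the verdict is not END and its target involves only nodes up to $s+1$.*

*(c) At most $5k^2$ phases occur on a box.*

### 5.2 Rounds and the policy class

Fix an integer $D$ and put $\iota=\log(CD/\varepsilon)$ and $\zeta=16H/C$. For Theorem 1a, let $k$ be the largest integer with $400k^22^k\zeta\le1$. For Theorem 1b, let $k=1$. With a large absolute constant $c_1$, set
$$M=\lceil c_1\iota\rceil,\quad n=1+kM,\quad L=\Big\lfloor \frac H{12kn}\Big\rfloor,\quad J=\lceil\log_2C\rceil,$$
$$\Delta=800\varepsilon,\quad \omega=\gamma^n,\quad\theta=0.005,\quad\xi=C^{-10}.$$

Node $v$ has a secret *password* $p_v\in\mathbb F_2^{k+D}$. It consists of the binary code of $v$ followed by $D$ independent uniform bits.

A *query* is a pair $(h,x)$, where $h\in[k]$ and $x$ is a fresh uniform element of $\mathbb F_2^{k+D}$. It is answered by a bit. A *round* consists of $n$ queries, one per time step. The first is the *probe*, whose height $h$ is uniform. It is followed by $M$ *scored* queries of each height, in a fixed order.

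The *score* $\hat y_v$ is the fraction of scored queries of height $h(v)$ answered by $\langle p_v,x\rangle$. The level of $v$ is the number of thresholds among $0.79,0.83,0.87,0.91,0.95$ that $\hat y_v$ reaches. This defines the verdict $\psi(\hat y)$ of a round.

At height $h(v)$, the command $v{\uparrow}$ prescribes the answer $\langle p_v,x\rangle$, and $v{\downarrow}$ prescribes its complement. Given an answered probe and a verdict, put $b=1$ if the answer violates a command in the target, and $b=0$ otherwise.

A score vector $\hat y$ *cuts* $i\in\mathbb Z_L$ if, for some $y'$ with $\|y'-\hat y\|_\infty\le2\theta$, the phase $t$ of $\psi(y')$ satisfies $(i-t)\bmod L\le M$.

The actions are the bits $0,1$ and two *guesses* $\star_0,\star_1$. A policy in $\Pi$ chooses one affine function of $x$ per height and answers every query with it. Where there is no query it plays 0. Hence $\log_2|\Pi|=k(D+k+1)$.

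### 5.3 The MDP

There are two absorbing states, with rewards 0 and 1. Every other state has reward $1/2$. To *charge* $\phi$ is to move to the first absorbing state with probability $1/2+\phi/H$, and to the second otherwise. The *loss* $H/2-V^\pi(s)$ from a non-absorbing state is therefore the expected discounted charge.

For $\psi\ne\mathrm{END}$ and $i\in\mathbb Z_L$, let $d=(i-t)\bmod L$ and define
$$\sigma(d,b)=d+(2-b)L2^{-d-2},\qquad \ell_i(\psi,b)=\Delta\,\omega^{\sigma(d,b)+L(2k-E)},$$
$$R(\psi)=(E+1)t_{\max}-t,\qquad F(\psi,b)=\frac\Delta{16}+\zeta\Delta\,\big(2R(\psi)+b\big).$$
At END, put $\ell_i=F=0$.

The latent MDP has the components below. Start and Lock are single steps, and the others are rounds. Lock, Ring and Exit carry a colour (*live*, *free* or *costly*), which persists unless stated otherwise. Start, Lock and the probe of Ring hold a fresh uniform hidden bit, and $\star_a$ is *right* if $a$ equals that bit. Elsewhere a guess acts as the answer 0.

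- **Start** is the initial state. A right guess leads to live Lock$(1)$, and a wrong guess charges $2\Delta$. A bit leads with probability $1/2$ to Entry$(i)$, with $i\in\mathbb Z_L$ uniform. Otherwise it leads to Lock$(j)$, with $j\in[J]$ uniform, live with probability $2J/C$ and costly otherwise.
- **Lock$(j)$.** A bit leads to Quit$(j)$. A guess leads to Lock$(j+1)$, or to Ring$(i)$ with $i$ uniform if $j=J$. A wrong guess makes the colour costly.
- **Quit$(j)$** ends with the charge $\gamma^{-j}(\Delta/4)\mathbf 1[\psi\ne\mathrm{END}]$.
- **Entry$(i)$.** Let $\chi\in\{0,1\}$ indicate that the round cuts $i+1$. With probability $1/2$ go to Toll$(i)$, remembering $\chi$. Otherwise go to Ring$(i)$, live with probability $\chi\zeta$ and free otherwise.
- **Toll$(i)$** ends with the charge $\omega^{-1}\big(F(\psi,b)-\chi\zeta\ell_i(\psi,b)\big)$.
- **Ring$(i)$.** At the probe, a wrong guess charges $2\Delta$. A right guess immediately starts Ring$(i-1)$ with probability $1/n$, and a new Ring$(i)$ otherwise. After a bit, the round is completed. If it cuts $i$, go to Exit$(i)$, remembering the answered probe. If not, go to Ring$(i-1)$.
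- **Exit$(i)$** ends with the charge $\omega^{-2}\ell_i(\psi,b)$ if live, 0 if free, and $\omega^{-2}\Delta$ if costly. Here $\psi$ is this round's verdict and $b$ uses the remembered probe.

A latent state records these data and the current round so far. Its *observation* consists only of the component with its $i$ or $j$, the position in the round, and the current query. The absorbing states are observed.

A state of the actual MDP is an observation together with a *tag*. For each observation, the tags are partitioned uniformly at random into cells of a large size $N_0$, one cell per latent state with that observation. On entering a latent state, a uniform tag is drawn from its cell. Policies in $\Pi$ ignore tags, so $V^*$, $C_\infty$ and $\epsilon_\Pi$ can be computed in the latent MDP. The hard family is indexed by the passwords and the partitions.

**Lemma 3.** *Let $\psi\neq\mathrm{END}$.*

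*(a) $\frac34\Delta\le\ell_i(\psi,0)\le\ell_i(\psi,1)\le\Delta$ and $F(\psi,b)\le\Delta/8$.*

*(b) If $\psi'$ advances $\psi$, then $\ell_i(\psi',b')\le\ell_i(\psi,b)+7kn\Delta/H$ for all $b,b'$.*

*(c) If $(i-t)\bmod L>M$, then $|\ell_i(\psi,b)-\omega\ell_{i-1}(\psi,b')|\le\xi\Delta$ for all $b,b'$.*

*(d) Let $i'=i-1$ with probability $1/n$ and $i'=i$ otherwise. If $b$ is an independent bit of mean at least $8/n$, then $\gamma\,\mathbb E\ell_{i'}(\psi,b)\ge\ell_i(\psi,0)$.*

*(e) The Toll charge at $\psi$ is at least $\Delta/20$ and is nondecreasing in $b$. It does not increase under an advance, however $b$ changes.*

## 6 Overview of Analysis

The optimal policy guesses right forever and circles the live ring at no loss. A learner cannot see the hidden bits, so it loses $\Omega(\Delta)$ unless it produces END. This requires learning $T\approx C/H$ passwords in order. Each costs about $DC^2/\varepsilon^2$ samples, because live rounds are rare and look like the others. The class stores only $k=O(\log C)$ passwords at a time, which explains the extra factor of $C$.

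The main work is to prove near-completeness. Lemma 1 supplies one policy that is simultaneously best at almost every hidden state. On the ring, however, this policy must also do as well as a right guess. That forces steady improvement, which would ordinarily exhaust the loss long before the counter ends.

Our charges concentrate the improvement near position $i=t$, which travels around the ring as the phase advances. Elsewhere the loss slowly rises again. This rise is a completeness error, but positions that are not cut simply pass the agent along. The error is therefore paid at only polylogarithmically many of the $L\approx H$ positions. This saving gives the factor $H$ in the threshold. The Entry component replaces the agents that exit, which preserves coverage.

## 7 Conclusion

With an exploratory policy class, avoiding one horizon factor on the completeness error costs one factor of $C_\infty$ in samples. VR-CPI is optimal on both sides of this threshold. Our bounds leave open the exact powers of $H$ and $A$, the polylogarithmic window around $K=H$, and the regime in which $H$ stays fixed while $C_\infty$ grows.

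## References

- N. Agarwal, B. Bullins, K. Singh. Variance-reduced conservative policy iteration. arXiv:2212.06283, 2022.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
- Y. Babichenko, A. Rubinstein. Communication complexity of Nash equilibrium in potential games. arXiv:2011.06660, 2020.
- D. Bertsekas, J. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.
- N. Brukhim, E. Hazan, K. Singh. A boosting approach to reinforcement learning. *NeurIPS*, 2022.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 1989.
- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
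- A. Krishnamurthy, G. Li, A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.
- G. Li. The sample complexity of policy learning with $\mu$-resets. arXiv:2608.07772, 2026.
- G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, M. Restelli. Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. arXiv:2610.03165, 2026.
- B. Scherrer. Approximate policy iteration schemes: a comparison. *ICML*, 2014.
- B. Scherrer, M. Geist. Local policy search in a convex space and conservative policy iteration as boosted policy search. *ECML PKDD*, 2014.
- A. Sekhari, C. Dann, M. Mohri, Y. Mansour, K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. *NeurIPS*, 2021.
- U. Sherman, T. Koren, Y. Mansour. Convergence and sample complexity of first-order methods for agnostic reinforcement learning. arXiv:2507.04406, 2025.

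## Appendix A. Detailed statement of the lower bound

**Theorem 3 (Theorem 1 detailed).** *There is an absolute constant $c$ such that the following holds. Let $\varepsilon\in(0,1]$, let $D$ be a positive integer, put $\iota=\log(CD/\varepsilon)$, and assume*
$$D\ge c\iota,\qquad c\iota^{11}\le H\le C/c.$$
*In each case below there are a class $\Pi$ with $D\le\log_2|\Pi|\le4\iota D$ and a family of four-action MDPs with $C_\infty=C$ and the stated completeness error. On some member of the family, any learner using at most $B$ samples has $V^*-V^{\bar\pi}>2\varepsilon$ with probability at least $1/10$.*

$$\text{(a)}\quad \epsilon_\Pi\le\frac{c\iota^{11}\varepsilon}{CH^2},\quad B=\frac{C^3\log|\Pi|}{c\iota^3H\varepsilon^2};\qquad\qquad\text{(b)}\quad\epsilon_\Pi\le\frac{\varepsilon}{C^4},\quad B=\frac{C^2\log|\Pi|}{c\varepsilon^2}.$$

The right side of (1.1) is at most $2\varepsilon$ when $K\le H/(c\iota^{11})$ in case (a), and when $K\le C^2$ in case (b). This gives Theorem 1.

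We choose $c$ after $c_1$. The assumptions then ensure that $1\le k\le2\iota$, $J\le n$, $L\ge7k$ and $H\ge8\Delta$. Since $3kLn\le H/4$, we also have
$$\gamma^j\ge3/4\qquad\text{for }j\le3kLn. \tag{A.1}$$
By Lemma 3 all charges lie in $[0,2\Delta]$, so the transitions are well defined.

## Appendix B. Proof of Theorem 3: coverage and completeness

Fix the passwords and $\pi\in\mathrm{CH}(\Pi)$. This policy never guesses, and its answer depends only on the current query. Under $\pi$, all rounds therefore have the same law, and their answered queries are independent.

Let $y=\mathbb E\hat y$. Call a round *typical* if $\|\hat y-y\|_\infty\le\theta/2$. By Hoeffding's inequality, a round is typical with probability at least $1-\xi$. Changing one answer in a typical round leaves its scores within $\theta$ of $y$.

### B.1 The improving policy

Distinct parities agree on half of all $x$. Two nodes of equal height therefore satisfy $y_v+y_w\le3/2$, so at most one has $y_v\ge0.79-3\theta$. Also $6\theta<0.04$. It follows that the level vectors of the points within $3\theta$ of $y$ form a box.

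Let $G$ be given by Lemma 1 for this box. Let $\pi'\in\Pi$ answer as $G$ prescribes, and answer 0 at heights without a command. Put $\Psi=\{\psi(y'):\|y'-y\|_\infty\le\theta\}$.

**(P1)** The answer of $\pi'$ to a probe has $b=0$ for every $\psi\in\Psi$, by Lemma 1a.

**(P2)** Fix a scored query in a typical round. The verdict obtained with the answer of $\pi'$ equals or advances the verdict obtained with the other answer. Indeed, the answer affects scores of only one height, and only one node of that height can change level in the box. Lemma 1b applies.

**(P3)** For $\psi\in\Psi\setminus\{\mathrm{END}\}$, a probe answered by $\pi$ has $\mathbb Eb\ge0.04/k\ge8/n$. Indeed, by Lemma 2a the target contains $w{\uparrow}$ with $y_w\le0.955$, or $w{\downarrow}$ with $y_w\ge0.785$.

Call $i$ *near* if $(i-t)\bmod L\le M$ for the phase $t$ of some $\psi\in\Psi$. Every score vector within $\theta$ of $y$ cuts all near positions. By Lemma 2c, it cuts at most $5k^2(M+1)$ positions in all. If $q_i$ is the probability that a round cuts $i$, then
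$$q_i\ge1-\xi\ \text{ for near }i,\qquad\sum_iq_i=O(k^2M). \tag{B.1}$$
At least one position is near.

### B.2 Coverage

Let $\pi^*$ guess right wherever there is a hidden bit, and act optimally elsewhere. Right guesses incur no charge, so $\pi^*$ is optimal and $V^*=H/2$. It visits only Start, live Lock$(j)$ and the probes of live Ring$(i)$. Their occupancies are $1$, $\gamma^j$ and, by rotational symmetry, at most $H/L$. Hidden bits and probes are drawn afresh, so it suffices to compare these totals with those of $\pi$.

Under $\pi$, Start has occupancy 1 and each live Lock$(j)$ has occupancy $\gamma/C$. These ratios are at most $C$, with equality at Lock$(1)$.

Let $m_i$ be the occupancy under $\pi$ of the probe of live Ring$(i)$, and put $\alpha=\gamma\omega\zeta/(4L)$. Then
$$m_i=\alpha q_{i+1}+\omega(1-q_{i+1})m_{i+1}.$$
Hence $m_i=\alpha\,\mathbb E\omega^{X-1}$, where $X$ is the first success in independent trials with probabilities $q_{i+1},q_{i+2},\dots$. By (B.1), $X\le L$ with probability at least $1-\xi$. Using (A.1),
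$$\frac H{LC}\le\frac\alpha2\le m_i\le\alpha\le\frac{4H}{LC}. \tag{B.2}$$
Thus $C_\infty=C$.

### B.3 Losses on the ring

Write $\approx$ and $\lesssim$ for relations that hold up to an additive $O(H\xi\Delta)$. Let $\bar\ell_i$ and $\bar F$ be the means of $\ell_i(\psi,b)$ and $F(\psi,b)$ in a round. Let $\bar\ell_i(o)$ be the mean given the answered probe $o$, and put $u=\Pr(\psi\ne\mathrm{END})$. By Lemma 3a, $\bar\ell_i\ge\frac34\Delta u$ and $\bar F\le\Delta u/8$.

The loss $W_i$ of $\pi$ from a fresh live Ring$(i)$ satisfies
$$W_i=q_i\bar\ell_i+(1-q_i)\omega W_{i-1}.$$
If $i$ is near, then $1-q_i\le\xi$. Otherwise Lemma 3c gives $|\bar\ell_i(o)-\omega\bar\ell_{i-1}|\le2\xi\Delta$ for every $o$. Therefore $\max_i|W_i-\bar\ell_i|\le2\xi\Delta/(1-\omega)$, so $W_i\approx\bar\ell_i$. This has two consequences.

**(P4)** Suppose a live Ring$(i)$ ends with probe $o$ and scores within $\theta$ of $y$. The remaining loss is $\approx\omega^{-1}\bar\ell_i(o)$. If the round cuts $i$, this is exact. If it does not, then $i$ is not near and the remaining loss is $W_{i-1}$.

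**(P5)** At the end of Entry$(i)$ the remaining loss is $\frac12(\bar F-\chi\zeta\bar\ell_i+\chi\zeta W_i)\approx\bar F/2$, whatever the answers were.

### B.4 Completeness

We bound $m^\pi e$ for $e=e^{\pi,\pi'}$. In terms of losses, $e(s)$ is the loss of the action of $\pi'$ minus the least loss of any action, with $\pi$ followed afterwards. It vanishes at absorbing states. It also vanishes at free states, where bits have loss zero. The policy $\pi$ never visits a costly Ring or Exit.

*States with a hidden bit.* A wrong guess at Start or Ring has loss $2\gamma\Delta\ge\Delta$ and is never better than a bit. The remaining comparisons are as follows.

- At a live Ring probe, an answer has loss $\approx\bar\ell_i(o)$ by (P4). By (P1), the answer of $\pi'$ has loss $\approx\mathbb E\ell_i(\psi,0)$, which is at most every $\bar\ell_i(o)$. A right guess has loss $\approx\gamma\mathbb E\bar\ell_{i'}$. By (P3) and Lemma 3d, $\mathbb E\ell_i(\psi,0)\lesssim\gamma\mathbb E\bar\ell_{i'}$.
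- At Lock$(j)$, a bit has loss $\omega\gamma^{1-j}\Delta u/4\le\Delta u/4$. For $j<J$, either guess has exactly the same loss. For $j=J$, either guess has loss at least $\gamma\min_iW_i$, since costly charges dominate live ones. Moreover $\Delta u/4\lesssim\gamma\min_iW_i$.
- At Start, (P5) and (A.1) show that a bit has loss $\lesssim\gamma\omega\Delta u(\frac16+\frac1{32})$. A right guess has loss $\gamma\omega\Delta u/4$.

Thus $e\approx0$ at all these states.

*Other steps of a round.* Fix such a step and draw the whole round under $\pi$. Let $\Phi'$ be the loss remaining at the end of the round when this step's answer is replaced by that of $\pi'$. Let $\Phi$ be the same quantity for the opposite answer. The replacement does not affect the law of the other answered queries. By Jensen's inequality, the mean of $e$ at this step is at most $\mathbb E(\Phi'-\Phi)_+$.

Atypical rounds contribute $O(\xi\Delta)$. On typical rounds:

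- In Quit and Toll, $\Phi'\le\Phi$ by (P1), (P2) and Lemma 3e.
- In live Ring and Entry, $\Phi'\approx\Phi$ by (P4) and (P5).
- In live Exit, $\Phi'\le\Phi+14kn\Delta/H$ by (P2) and Lemma 3b.

Live Exit rounds have total occupancy at most $n\sum_im_iq_i$, and all states together have occupancy $H$. By (B.1) and (B.2),
$$m^\pi e\le O(H^2\xi\Delta)+O\Big(\frac{nHk^2M}{LC}\cdot\frac{kn\Delta}H\Big)=O\Big(\frac{k^3n^4\Delta}{CH}\Big)=O\Big(\frac{\iota^{11}\varepsilon}{CH}\Big).$$
Dividing by $H$ gives the bound on $\epsilon_\Pi$ in Theorem 3a.

If $k=1$, every advance leads to END, so $\Phi'\le\Phi$ in Exit as well. Only the term $O(H^2\xi\Delta)$ remains, which gives the bound in Theorem 3b.

## Appendix C. Proof of Theorem 3: the number of samples

Let $Z=\lfloor c_2DC^2/\varepsilon^2\rfloor$ for a small absolute constant $c_2$. We prove the failure claim for learners using at most $TZ/2-1$ samples. This suffices because $D\ge\log_2|\Pi|/(2k)$, and because $T=\Omega(C/(Hk^2))$ in case (a).

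Draw the passwords and partitions at random. After training, run the output policy for $2n+1$ steps in a fresh *test episode*. Let $\mathcal B$ be the event that this episode issues a charge of at least $\Delta/20$. Altogether there are at most $TZ/2$ charges and at most $B_1=TZ+2n+2$ samples.

Put $\tau=1/(400B_1T)$. Since $\log B_1=O(\iota)$, our choice of constants gives
$$e^{-M/140}\le\tau^2/9,\qquad 3B_1/\tau\le2^{D/2}.$$

**Step 1: removing the tags.** Drawing tags without replacement changes the law of the experiment by at most $B_1^2/N_0$ in total variation. Choose $N_0$ so that this is at most $1/200$. By symmetry of the partition, each new tag is now uniform among the unused tags of its observation, independently of the latent trajectory. The learner can generate such tags itself.

We may therefore assume that the learner sees only observations. We also condition on its internal randomness, including that used in the test episode.

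**Step 2: short lists.** Fix the observed history at the start of a round. The learner's answers are then functions of the round's queries. A candidate password for $v$ *passes* if the round is completed and gives that candidate a score of at least $0.78$. The *list* of $v$ consists of the candidates whose conditional probability of passing is at least $\tau$.

If two distinct candidates both pass, their parities agree on at least $0.56M$ of $M$ uniform queries. This has probability at most $e^{-M/140}\le\tau^2/9$. If a list contained $\lceil2/\tau\rceil$ candidates, inclusion–exclusion would give probability at least
$$2-\tfrac12(3/\tau)^2\cdot\tau^2/9>1$$
that one of them passes. Every list therefore has size at most $3/\tau$.

**Step 3: censoring.** Define a censored process with a pointer $s$, initially 0. At the start of each round, increase $s$ for as long as $s<T$ and $p_{s+1}$ is in the list of node $s+1$. Then run the round with the scores of all nodes $v>s$ replaced by 0.

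By Lemma 2b, this process has not consulted $p_v$ for $v>s+1$, so those passwords are still uniform. Each passes with probability at most $\tau+3\cdot2^{-D}/\tau\le2\tau$. The password $p_{s+1}$ is not in its list, so it passes with probability below $\tau$.

Replacing a score below $0.78=0.79-2\theta$ by 0 affects neither the verdict nor the cuts. The censored and uncensored processes can thus be coupled to agree except with probability $2\tau B_1T=1/200$.

**Step 4: each password takes many charges.** In the censored process, condition on all passwords and on the observations preceding an Exit charge. Colours affect no earlier observation in the episode. Depending on the observed route, the conditional probability of being live is one of
$$\chi\zeta,\qquad(2J/C)\,2^{-(J-j+1)},\qquad2^{-J}.$$
These correspond to passing through Entry, jumping to Lock$(j)$, and guessing right at Start. Each is at most $\zeta$.

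*Stage $v$* is the period during which $s=v-1$. Call it *short* if the pointer moves on to $v$ after at most $Z$ charges in that stage. To bound this probability, cap the pointer at $v-1$, which changes nothing before the stage ends. Condition on $p_1,\dots,p_{v-1}$ and on the observations up to the beginning of the stage. The password $p_v$ is then uniform on $2^D$ values.

In the capped process, $p_v$ affects observations only through the bit $b$ in Toll and Exit charges. Given the preceding observations, such a charge leads to the reward-0 state with probability
$$\frac12+\frac{\phi_0+\phi_1b}H\in\Big[\frac12,\frac34\Big],\qquad|\phi_1|\le2\zeta\Delta,$$
where $\phi_0$ and $\phi_1$ do not depend on $p_v$. For Toll this follows from the definition of $F$. For Exit it follows from the bound on being live.

The Kullback–Leibler divergence of this outcome from the one with $b=0$ is at most $6(2\zeta\Delta/H)^2=O(\varepsilon^2/C^2)$. By the chain rule, for small $c_2$, the observations before the $(Z+1)$st charge of the stage have mutual information at most $(D\log2)/400$ with $p_v$.

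These observations determine all lists of $v$ formed up to that time. The union of these lists has size at most $3B_1/\tau\le2^{D/2}$. Fano's inequality for lists gives
$$\Pr(\text{stage }v\text{ is short})\le\frac{(D\log2)/400+\log2}{(D/2)\log2}\le\frac1{100}.$$
If the pointer reaches $T$, at least $T/2$ stages are short, because there are at most $TZ/2$ charges. By Markov's inequality, this has probability at most $1/50$.

**Step 5: the test episode.** Consider the first action of the test episode in the censored process. If it is a guess, it is wrong with probability $1/2$. If it is a bit, a Toll round is completed at time $2n+1$ with probability $1/4$. Unless the pointer has reached $T$, that round charges at least $\Delta/20$, by Lemmas 2b and 3e. Undoing Steps 1 and 3 gives
$$\Pr(\mathcal B)\ge\frac14-\frac1{50}-\frac1{200}-\frac1{200}=0.22.$$

For each fixed MDP and output policy, nonnegativity of the charges gives
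$$V^*-V^{\bar\pi}\ge\gamma^{2n+1}\frac\Delta{20}\Pr(\mathcal B\mid\text{MDP},\bar\pi)\ge30\varepsilon\Pr(\mathcal B\mid\text{MDP},\bar\pi).$$
Whenever $V^*-V^{\bar\pi}\le2\varepsilon$, this conditional probability is at most $1/15$. Hence
$$\Pr(V^*-V^{\bar\pi}>2\varepsilon)\ge0.22-1/15>1/10.$$
This holds on average over the family, and therefore for some member. ∎

## Appendix D. Proof of Theorem 2

VR-CPI uses $O(1)$ episodes per iteration to maintain a gradient estimate $v_t$. It takes $\pi'_t\in\arg\max_{\pi\in\Pi}\langle v_t,\pi\rangle$ and sets $\pi_{t+1}=(1-\eta)\pi_t+\eta\pi_t'$.

We use the concentration bound of ABS (their Theorem 5), which does not involve $C$. For $\eta<1/(4AH)$ and their choice of momentum, with probability $1-\delta$, all $t\le N$ and $\pi\in\mathrm{CH}(\Pi)$ satisfy
$$|\langle v_t-\nabla V^{\pi_t},\pi\rangle|\le H^2e^{-\eta t}+O\Big(A^{3/2}H^{5/2}\sqrt{\eta\log(2N|\Pi|/\delta)}\Big).$$
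Put $e_t=e^{\pi_t,\pi_t'}$. Given $\beta\in(0,1)$, we can therefore choose $\eta=\tilde\Theta(\beta^2/\log|\Pi|)$ and $t_0=\tilde O(1/\eta)$ so that $4H^3\eta\le\beta$ and
$$m^{\pi_t}e_t\le H\epsilon_\Pi+\beta\qquad(t_0\le t\le N). \tag{D.1}$$

Let $U_t(s)=V^*(s)-V^{\pi_t}(s)$ and $g_t(s)=\max_aQ^{\pi_t}(s,a)-V^{\pi_t}(s)$. Then $g_t\ge0$ and $g_t\ge(I-\gamma P_{\pi^*})U_t$. The smoothness lemma of ABS bounds the linearization error of one step by $4H^3\eta^2$, from any start state. Hence, coordinatewise,
$$U_{t+1}\le U_t-\eta(I-\gamma P_{\pi_t})^{-1}(g_t-e_t)+\eta\beta\mathbf 1. \tag{D.2}$$

**Part (a).** We have $\rho U_t\le m^{\pi^*}g_t\le Cm^{\pi_t}g_t$. Multiplying (D.2) by $\rho$ and using (D.1),
$$\rho U_{t+1}\le(1-\eta/C)\rho U_t+\eta(H\epsilon_\Pi+2\beta).$$
Take $\beta=\varepsilon/(4C)$ and run for $\lceil(C/\eta)\log(2H/\varepsilon)\rceil$ iterations after $t_0$. The last iterate is $(\varepsilon,1)$-optimal.

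**Part (b).** Put $\Gamma=(1-\eta)I+\eta\gamma P_{\pi^*}$ and $f_t=(I-\gamma P_{\pi_t})^{-1}e_t+\beta\mathbf 1\geq0$. Since $(I-\gamma P_{\pi_t})^{-1}g_t\ge g_t$, inequality (D.2) gives
$$U_{t+1}\le\Gamma U_t+\eta f_t.$$
The matrix $\Gamma$ is nonnegative with row sums $1-\eta/H$, and $\eta\rho\sum_{j\ge0}\Gamma^j=m^{\pi^*}$. Let $N_1=\lceil(H/\eta)\log(8H/\varepsilon)\rceil$ and $N=t_0+2N_1$. Unrolling from $t_0$ and averaging,
$$\frac1{N_1}\sum_{t=t_0+N_1}^{N-1}\rho U_t\le\frac\varepsilon8+2\max_{t_0\le t\le N}m^{\pi^*}f_t. \tag{D.3}$$
By coverage,
$$m^{\pi^*}f_t\le C\sum_{j\ge0}(j+1)\gamma^j\rho P_{\pi_t}^je_t+H\beta.$$
Since $e_t\le H$, there is $j_0=O(H\log(CH/\varepsilon))$, with $j_0\ge H$, such that the terms $j\ge j_0$ contribute at most $\varepsilon/32$. The earlier terms contribute at most $Cj_0m^{\pi_t}e_t$. With $\beta=\varepsilon/(64Cj_0)$, the right side of (D.3) is at most $\varepsilon/4+2j_0CH\epsilon_\Pi$.

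At least half of the averaged iterates are therefore $(\varepsilon/2,4j_0)$-optimal. Draw $O(\log(1/\delta))$ of the averaged iterates at random, estimate their values to within $\varepsilon/4$ by rollouts, and return the best. The total number of episodes is $\tilde O(C^2\log|\Pi|/\varepsilon^2)$. ∎

## Appendix E. Basic results

### E.1 Proof of Lemma 1

We prove the statement for Read$(v)$ by induction on height, using commands in the subtree of $v$. Three facts follow directly from the definitions:

- Read$(v)$ has altitude at most $2h(v)$ and lag at most $h(v)$.
- It equals END exactly when $v$ and all its successive right descendants have level at least 4.
- The overwriting in rule 1 sends an advancing pair to an advancing or equal pair.

**Case 1: $\Lambda_v\subseteq\{4,5\}$.** Take $v{\uparrow}$ and the commands of the right subtree. Raising $\lambda_v$ lowers the lag or leaves END unchanged. Changes at other nodes are covered by induction.

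From now on $\min\Lambda_v\le3$. Call $v$ *closed* if some $w\in S(v)$ has $\max\Lambda_w\le3$. Rule 2 never applies at a closed node.

**Case 2: $v$ is closed and $\Lambda_v=\{3,4\}$.** Take $v{\uparrow}$ and the commands of the right subtree. At level 3 the verdict is a fixed wall of altitude $2h(v)-1$, with target $v{\uparrow}$. Raising $\lambda_v$ gives END or a smaller altitude. At level 4, use induction.

**Case 3: $v$ is closed and $0\in\Lambda_v$.** Take $v{\downarrow}$ and the commands of the left subtree. At level 1 the verdict is a fixed wall with target $v{\downarrow}$, and lowering $\lambda_v$ lowers the altitude. At level 0, use induction.

**Case 4: $v$ is closed and $\Lambda_v\subseteq\{1,2,3\}$.** Take $S(v){\uparrow}$, together with $v{\uparrow}$ if $3\in\Lambda_v$ and $v{\downarrow}$ otherwise. The verdict depends only on $\lambda_v$. All targets are included, and leaving level 2 lowers the altitude.

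**Case 5: $v$ is not closed.** Every $w\in S(v)$ has $\Lambda_w\subseteq\{3,4,5\}$. By the definition of a box, all other proper descendants of $v$ have level 0. Take $S(v){\uparrow}$. Add $v{\uparrow}$ if $3\in\Lambda_v$ or if $\underline\lambda_v\ge4$ throughout the box, and add $v{\downarrow}$ otherwise. There are four kinds of verdict.

1. If $\lambda_v=4$, the verdict is END when $v$ is a leaf. Otherwise Read descends to the leaf $v+1$, and the verdict is $(0,2v+2,h(v),v{\uparrow})$.
2. If $\lambda_v\le3$ and $\underline\lambda_v\ge4$, it is a gate at $v$.
3. If $\lambda_v\in\{1,2,3\}$ and $\underline\lambda_v=3$, it is a wall at $v$.
4. If $\lambda_v=0$ and $\underline\lambda_v=3$, Read stops at the highest $w\in S(v)$ of level 3. This is a wall of altitude $2h(w)-1$, or a gate of index $2v-2$ if $w$ is the leaf $v-1$. After any overwriting, the target lies in $S(v){\uparrow}$.

The target $v{\uparrow}$ occurs only if $3\in\Lambda_v$ or $\underline\lambda_v=5$. The latter forces $\underline\lambda_v\ge4$ throughout the box. The target $v{\downarrow}$ occurs only if $\lambda_v=1$ and $\underline\lambda_v=3$. In each case our command agrees, which proves (a).

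For (b), first raise a node of $S(v)$.

- A verdict of kind 1 is unchanged.
- A verdict of kind 2 is unchanged or gains one in index.
- A verdict of kind 3 is unchanged or becomes a gate.
- For kind 4, raising a node other than the stopping node can only lower the lag. Raising the stopping node lowers the altitude, unless it is $v-1$, in which case the index goes from $2v-2$ to $2v-1$.

Now change $\lambda_v$. Raising it from 3 to 4 gives END, lowers the altitude, or raises the index by 2 or 3 at altitude 0. Other changes matter only when $\underline\lambda_v=3$. The commanded move is then $1\to0$, $2\to1$ or $2\to3$, and each lowers the altitude. ∎

### E.2 Proof of Lemma 2

(a) The target $v{\uparrow}$ is issued only when $\lambda_v\le4$, the target $S(v){\uparrow}$ only when $\underline\lambda_v\le4$, and the target $v{\downarrow}$ only when $\lambda_v=1$.

(b) END requires $\lambda_T\ge4$. An overwritten target involves a node of level 4. Any other target involves only nodes up to the stopping node $v$. At a wall, $\lambda_v\ge1$, so $v\le s$. At a gate with $v>1$, we have $\lambda_{v-1}\ge4$, so $v\le s+1$. Indeed, $v-1$ lies in $S(v)$ if $v$ is not a leaf, and is the last node at which Read turned right if $v$ is a leaf.

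(c) Levels 0 and 4 are not consecutive, so within a box Read can leave each node in only one direction. There are thus at most $k$ stopping nodes, two indices for each, and $k+1$ lags. Counting END gives at most $2k(k+1)+1\le5k^2$ phases. ∎

### E.3 Proof of Lemma 3

(a) The function $\sigma$ decreases in $b$. It is convex in $d$, so checking $d=0$ and $d=L-1$ gives $0\le\sigma\le L$. The exponent in $\ell_i$ lies in $[0,3kL]$, and (A.1) applies. Also $0\le2R+b\le25k^2T\le1/(16\zeta)$, which bounds $F$.

(b) The claim is clear for END. If $E'<E$, the exponent cannot decrease, since $0\le\sigma\le L$. Otherwise $t'=t+j$ with $1\le j\le7k$. If $j\le d$, then
$$\sigma(d-j,b')\ge d-j+L2^{-d-1}\ge\sigma(d,b)-j.$$
If $j>d$, the new distance is $L+d-j\ge\sigma(d,b)-j$. In both cases the exponent falls by at most $j$. So $\ell_i$ rises by at most $(1-\omega^j)\Delta\le7kn\Delta/H$.

(c) The two exponents differ by at most $L2^{-M}\le\xi$, and $|\log\omega|\le1$.

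(d) Let $d'=(i'-t)\bmod L$ and $\bar b=\mathbb Eb$. Since $\gamma=\omega^{1/n}$ and $x\mapsto\omega^x$ is convex and decreasing, it suffices to show that $\mathbb E\sigma(d',b)\le\sigma(d,0)-1/n$. For $d\ge1$,
$$\mathbb E\sigma(d',b)=d-\frac1n+(2-\bar b)\Big(1+\frac1n\Big)L2^{-d-2},$$
and $(2-\bar b)(1+1/n)\le2$. For $d=0$,
$$\mathbb E\sigma(d',b)\le(2-\bar b)\frac L4+\frac Ln\le\frac L2-\frac Ln\le\sigma(0,0)-\frac1n.$$

(e) Since $\zeta\le1/800$, the charge is at least $\Delta/16-\zeta\Delta\ge\Delta/20$. An advance to END makes it zero. Any other advance lowers $R$ by at least 1, and so lowers $F$ by at least $\zeta\Delta$, however $b$ changes. Changing $b$ from 1 to 0 also lowers $F$ by $\zeta\Delta$. In both cases $\chi\zeta\ell_i$ changes by at most $\zeta\Delta/4$, by (a). ∎
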